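# Unmixing Replicas of the SK Model: Exact Thresholds That Converge to the AT Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replica-pair proofs of fast mixing in the SK model condition two Gibbs samples on their sum. They need the resulting measure, the link, to be at high temperature. We locate the phase transition of a typical link, for any number of replicas. For all fixed $\beta>0$, $h\ge0$ and $k\ge2$, the differences of $k$ independent samples can be partially recovered from their sum and the couplings if and only if

$$\frac4k\,\beta^2(1-q)+\frac{(k-2)(k-3)}{k(k-1)}\,\alpha>1.$$

Here $q$ is the replica-symmetric overlap and $\alpha$ is the AT parameter. As $k\to\infty$ the left side decreases to $\alpha$. When $\alpha<1$, a spectral method succeeds whenever recovery is possible. When $\alpha<1<2\beta^2(1-q)$, a typical two-replica link has an exponentially small spectral gap, so the replica-core certificate cannot reach the AT line.

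**Contents**

1. Introduction
2. Preliminaries
3. Comparison with a planted model
4. Single-site toolbox
5. Application I: below the threshold
6. Application II: above the threshold
7. Application III: the gap of a replica-pair link

## 1 Introduction

### 1.1 Main results

Let $W$ be a GOE matrix, with $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$. For fixed $\beta>0$ and $h\ge0$, let

$$\mu(x)=\frac1{\mathcal Z(W)}\exp\Big\{\frac\beta2x^\top Wx+h\sum_ix_i\Big\},\qquad x\in\{\pm1\}^n.$$

Fix $k\ge2$, and let the columns of $X\in\{\pm1\}^{n\times k}$ be independent samples from $\mu$. Their sum and their centered differences are

$$S:=X\mathbf 1,\qquad z:=X-\tfrac1kS\mathbf 1^\top .$$

Let $\Omega_S$ be the set of values of $z$ compatible with $S$. Since $XX^\top=SS^\top/k+zz^\top$, the law of $z$ given $(W,S)$ is the *link*

$$\nu_S(z)\propto\exp\Big\{\frac\beta2\langle W,zz^\top\rangle\Big\},\qquad z\in\Omega_S.$$

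For $k=2$ we have $z=(\zeta,-\zeta)$, where $\zeta$ is a sign vector on the disagreement set $D$. The link is then the replica-pair measure $\nu_D(\zeta)\propto\exp\{\beta\zeta^\top W_{D,D}\zeta\}$ of [1, 2].

Those papers control all small sets $D$ by a union bound. We ask for the phase of the link that the model itself selects. Equivalently, when can superposed samples be told apart again?

Let $z'$ be a fresh sample from $\nu_S$, and put $Q(z',z):=z'^\top z/n$. The order parameter is

$$\mathcal O_n:=\mathbb E\|Q(z',z)\|_F^2=n^{-2}\,\mathbb E\big\|\mathbb E[zz^\top\mid W,S]\big\|_F^2 .$$

It measures recovery. Taking the supremum over unit vectors $\hat u=\hat u(W,S)$,

$$\mathcal O_n/k\ \le\ \sup_{\hat u}\ \mathbb E|z^\top\hat u|^2/n\ \le\ \mathcal O_n^{1/2}.\tag{1}$$

Let $g$ be a standard Gaussian and $U:=h+\beta\sqrt q\,g$. Here $q=0$ if $h=0$, and otherwise $q$ is the unique solution of $q=\mathbb E\tanh^2U$ [3, Proposition 1.3.8]. The AT line is $\alpha=1$, where $\alpha:=\beta^2\,\mathbb E\operatorname{sech}^4U$. Define

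$$\Lambda_k:=\frac4k\beta^2(1-q)+\frac{(k-2)(k-3)}{k(k-1)}\alpha,\qquad v(s):=\frac{k^2-s^2}{k(k-1)} .$$

**Theorem 1.1** (Unmixing threshold). *Fix $\beta>0$, $h\ge0$ and $k\ge2$.*

1. *If $\Lambda_k\le1$, then $\mathcal O_n\to0$.*
2. *If $\Lambda_k>1$, then $\liminf_n\mathcal O_n>0$.*
3. *Suppose $\alpha<1<\Lambda_k$. Let $I=\{i:|S_i|<k\}$, and let $\hat u$ be a unit top eigenvector of*
$$\beta\Big(W-\frac\beta{kn}SS^\top\Big)_{I,I}-\operatorname{diag}\big(1/v(S_i)\big)_{i\in I},$$
*extended by zero. For some $c>0$, we have $|z^\top\hat u|^2\ge cn$ with probability tending to one.*

One can rewrite

$$\Lambda_k=\alpha+\frac4k\big(\beta^2(1-q)-\alpha\big)+\frac{2\alpha}{k(k-1)} .$$

Since $\alpha\le\beta^2(1-q)$, the sequence $\Lambda_k$ decreases strictly to $\alpha$. This gives a description of the AT region: *$\alpha<1$ if and only if superposing some finite number of samples hides their differences.*

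The first two thresholds are $2\beta^2(1-q)=1$ and $\frac43\beta^2(1-q)=1$. At $h=0$, the thresholds for $k=2,3,4$ are $\beta^2=\frac12,\frac34,\frac67$.

For the next result, $\mathrm{gap}_{\mathrm{ct}}$ is the spectral gap of heat-bath dynamics with rate one per site.

**Theorem 1.2** (Gap of a typical replica-pair link). *Fix $\beta>0$ and $h\ge0$, and let $D$ be the disagreement set of two independent samples. The following hold with probability tending to one.*

1. *If $\alpha<1<2\beta^2(1-q)$, then $\mathrm{gap}_{\mathrm{ct}}(\nu_D)\le e^{-cn}$ for some $c=c(\beta,h)>0$.*
2. *If $2\beta^2(1-q)\le1/25$, then $\mathrm{gap}_{\mathrm{ct}}(\nu_D)\ge1/10$.*

The band in part 1 borders the whole AT line on its replica-symmetric side. In this band, with high probability, every set of Gibbs mass bounded below contains two configurations whose link has an exponentially small gap. The replica-core certificate [1, Assumption 3.1] therefore fails for every such core, even one chosen using $W$.

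We do not determine the gap of $\nu_D$ for $1/25<\Lambda_2\le1$, and we make no claim about the dynamics of $\mu$ itself.

### 1.2 Earlier work

The two-replica change of variables goes back at least to Percus [4]. Bandeira, El Alaoui and Rödder [2] used it to prove fast mixing in a strong field, and [1] reduced the field to order $\beta\sqrt{\log\beta}$. Related results based on sparse submatrices appear in [5, 6]. We know of no earlier study of the phase diagram of typical links.

For $h=0$ and $\beta<1$, ordinary planting, as in [7], turns the link into a spiked Wigner posterior. For $k=2$ this is $\mathbb Z_2$-synchronization, whose threshold is known [8]. Two difficulties remain in general.

The first is that ordinary planting fails in a field. We replace it by a comparison based on the log-concavity of the disorder given the samples. This log-concavity, and Prékopa's theorem, have been used for other spin-glass questions in [9, 10, 11].

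The second is that the transition might be of first order. A row of $X$ with sum $k-2$ is a $k$-state Potts spin, and the linear threshold is not sharp for five or more Potts states [12]. Section 4 shows that it is sharp for the mixture of rows produced by the SK model. The $k=\infty$ analogue of that inequality is the key step in Lopatto's proof of replica symmetry up to the AT line [13, Section 5].

We also borrow the erasure comparison of [14, 15] and the restricted interpolation of [16]. The matrix in Theorem 1.1 is modeled on the spectral method for block-structured spiked models [17].

### 1.3 Organization

Section 2 identifies the law of a typical row of $X$. Section 3 compares the conditioned disorder with a planted model. Section 4 proves the single-site inequality. Sections 5 and 6 prove Theorem 1.1, and Section 7 proves Theorem 1.2.

## 2 Preliminaries

### 2.1 Conventions and imported results

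Gibbs averages are written $\langle\cdot\rangle$. We put $m=\langle x\rangle$ and $C=\operatorname{Cov}_\mu(x)$, and $R_{12}$ is the normalized overlap of two replicas. The letter $G$ denotes a GOE matrix, and $g$ a standard Gaussian scalar or vector. Constants $c>0$ may depend on $\beta,h,k$ and may change from line to line. An event is *overwhelmingly likely* if it fails with probability at most $e^{-cn}$.

Call a sequence of sizes $n$ *pure* if $\mathbb E\|C\|_F^2=o(n^2)$ along it.

**Proposition 2.1** ([18] for $h>0$, [19] for $h=0$). *If $\alpha<1$, then $\mathbb E\langle(R_{12}-q)^2\rangle\to0$.*

Since $\operatorname{Var}_{\mu^{\otimes 2}}(R_{12})=n^{-2}(\|C\|_F^2+2m^\top Cm)$, the full sequence is pure when $\alpha<1$.

**Proposition 2.2** ([20], in the form of [1, Proposition 2.3]). *An Ising measure proportional to $\exp\{\frac12x^\top Jx+b^\top x\}$ has $\mathrm{gap}_{\mathrm{ct}}\ge1-(\lambda_{\max}(J)-\lambda_{\min}(J))$.*

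We also use Gaussian concentration, the Hanson–Wright and Sudakov–Fernique inequalities, and Prékopa's theorem. For Gaussian channels with signal-to-noise ratio $\gamma$, we use two identities from [21]. The derivative in $\gamma$ of the mutual information is $\frac12\mathrm{mmse}(\gamma)$. The derivative of $\mathrm{mmse}(\gamma)$ is minus the expected squared posterior variance.

### 2.2 The law of a row

Let $\sigma\in\{\pm1\}^k$ have coordinates that, given $U$, are independent with mean $\tanh U$. Call its law $\varpi$. Put

$$s=\sum_a\sigma_a,\qquad\Pi=I_k-\mathbf 1\mathbf 1^\top/k,\qquad\bar\sigma=\Pi\sigma.$$

Given $s$, the vector $\sigma$ is uniform on a slice. Hence

$$\mathbb E[\bar\sigma\bar\sigma^\top\mid s]=v(s)\Pi,\qquad v(s)=2\,\mathbb P(\sigma_1\ne\sigma_2\mid s).$$

**Lemma 2.3.** *Along a pure sequence, the empirical law of the rows of $X$ converges in probability to $\varpi$.*

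*Proof.* Given $W$, the frequency of a pattern $a\in\{\pm1\}^k$ has mean $n^{-1}\sum_i\prod_b\frac{1+a_bm_i}2$ and variance $O(n^{-1}+n^{-2}\sum_{ij}|C_{ij}|)$. It therefore suffices to show that the empirical law of the $m_i$ tends to that of $\tanh U$. If $h=0$, then $m=0$. Assume $h>0$.

Remove sites $1$ and $2$, and mark the remaining system by primes. Put $q_n=|m|^2/n$ and $q_n'=|m'|^2/n$. The marginal of $\mu$ on the remaining sites has density $f/\langle f\rangle'$ with respect to $\mu'$, where

$$f=\sum_{x_1,x_2}\exp\Big\{\beta W_{12}x_1x_2+\sum_{i\le2}x_i\Big(h+\beta\sum_{j>2}W_{ij}x_j\Big)\Big\}.$$

All positive and negative moments $\mathbb E\langle f^p\rangle'$ are bounded. Thus an event involving finitely many replicas is negligible for one system if and only if it is negligible for the other.

Purity gives $R_{12}-q_n\to0$ in probability under $\mu$. Hence $R_{12}-R_{34}\to0$ under $\mu'$. It follows that $R_{12}-q_n'\to0$ under both measures, and that $q_n-q_n'\to0$.

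Under $\mu'$ we now have $|x-m'|^2/n-(1-q_n')\to0$ and $(x^1-m')\cdot(x^2-m')/n\to0$. Write $W_i=(W_{ij})_{j>2}$. Computing two moments over $W_1,W_2$ gives, for fixed $x_1,x_2$,

$$\big\langle e^{\beta(x_1W_1+x_2W_2)\cdot(x-m')}\big\rangle'-e^{\beta^2(1-q_n')}\to0\quad\text{in }L^2.$$

Therefore $m_i=\tanh(h+\beta W_i\cdot m')+o_{\mathbb P}(1)$ for $i=1,2$. Given the primed system, the two variables $W_i\cdot m'$ are independent $N(0,q_n')$.

By exchangeability of the sites, for every continuous $\varphi$,

$$\frac1n\sum_i\varphi(m_i)-\mathbb E_g\,\varphi\big(\tanh(h+\beta\sqrt{q_n}\,g)\big)\to0\quad\text{in }L^2.$$

Taking $\varphi(m)=m^2$ and using uniqueness of $q$ gives $q_n\to q$. The claim follows. □

## 3 Comparison with a planted model

### 3.1 The disorder given the samples

For a symmetric matrix $A$, define

$$\mathcal N(A):=\mathbb E\,\mathcal Z(G+A)^{-k},\qquad\mathsf P_A(dW):=\frac{\mathcal Z(W)^{-k}}{\mathcal N(A)}\,\mathbb P(G+A\in dW).$$

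The GOE density is proportional to $e^{-n\|W\|_F^2/4}$. Completing the square shows that the law of $W$ given $X$ is $\mathsf P_{\beta XX^\top/n}$.

The function $\log\mathcal Z$ is convex and nondecreasing in the positive semidefinite order. Its gradient is $\frac\beta2\langle xx^\top\rangle$. The next two lemmas hold at every temperature and field.

**Lemma 3.1** (One-sided planting). *A matrix $W\sim\mathsf P_A$ can be coupled with a GOE matrix $G$ so that*

$$W=G+A-M,\qquad M\succeq0,\qquad M_{ii}=k\beta/n.$$

*Proof.* Let $(B_t)_{t\in\mathbb R}$ be standard Brownian motion on symmetric matrices, for the Frobenius inner product. The Langevin equation

$$dW_t=-\Big(W_t-A+\frac{k\beta}n\langle xx^\top\rangle_{W_t}\Big)dt+\frac2{\sqrt n}\,dB_t$$

has Lipschitz drift and invariant law $\mathsf P_A$. Its stationary solution satisfies

$$W_0=\frac2{\sqrt n}\int_{-\infty}^0e^t\,dB_t+A-\frac{k\beta}n\int_{-\infty}^0e^t\langle xx^\top\rangle_{W_t}\,dt.$$

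The first integral term is GOE. The last is positive semidefinite with the stated diagonal. □

**Lemma 3.2** (Removing a spike). *Let $B\succeq0$ and $\theta:=\frac{k\beta}2\,\mathbb E_{\mathsf P_{A+B}}\langle x^\top Bx\rangle$. Then*

$$\mathcal N(A+B)\ge e^{-\theta}\mathcal N(A),\qquad\mathsf P_{A+B}\le e^\theta\operatorname{Law}(W'+B),\quad W'\sim\mathsf P_A.$$

*Proof.* By Prékopa's theorem, $f(t)=-\log\mathcal N(A+tB)$ is convex. Hence $f(1)-f(0)\le f'(1)=\theta$. The density of $\mathsf P_{A+B}$ with respect to $\operatorname{Law}(W'+B)$ is

$$\frac{\mathcal N(A)}{\mathcal N(A+B)}\Big(\frac{\mathcal Z(W-B)}{\mathcal Z(W)}\Big)^k\le e^\theta.\qquad\square$$

### 3.2 Good samples

From now on, work along a pure sequence and put

$$A:=\frac\beta{kn}SS^\top,\qquad B_z:=\frac\beta nzz^\top.$$

Thus $W$ has law $\mathsf P_{A+B_z}$ given $X$. Let $\theta(X)$ be the corresponding quantity in Lemma 3.2. Since

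$$\mathbb E[zz^\top\mid W]=(k-1)C,\tag{2}$$

we have $\mathbb E\,\theta(X)\le k^2\beta^2\,\mathbb E\|C\|_F=o(n)$.

Call $X$ *good* if $\theta(X)\le\varepsilon_nn$ and the empirical law of its rows is within $\varepsilon_n$ of $\varpi$. By Lemma 2.3, we can choose $\varepsilon_n\to0$ so that $X$ is good with probability tending to one. All $o(\cdot)$ terms below are uniform over good $X$.

Let $\mathcal G_S\subseteq\Omega_S$ consist of the $z$ that make $X$ good, and let $\omega_S$ be the uniform law on $\Omega_S$. The likelihood ratio of $G+A+B_z$ to $G+A$ is

$$L_z(W)=\exp\Big\{\frac\beta2\langle W-A,zz^\top\rangle-\frac{\beta^2}{4n}\|z^\top z\|_F^2\Big\}.$$

Put $\bar L:=\sum_{z\in\mathcal G_S}\omega_S(z)L_z(W)$.

**Lemma 3.3** (Transfer). *Let $\mathcal E$ be a measurable set of matrices, possibly depending on $S$, and let $t>0$. Then*

$$\mathbb P(X\text{ good},\,W\in\mathcal E\mid S)\le e^{o(n)}\,\mathbb P(W'+B_z\in\mathcal E),\qquad(W',z)\sim\mathsf P_A\otimes\omega_S,\tag{3}$$

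$$\mathbb P(X\text{ good},\,W\in\mathcal E,\,\bar L\le t\mid S)\le e^{o(n)}\,t\,\mathsf P_A(\mathcal E).\tag{4}$$

*Proof.* The law of $X$ is invariant under row permutations. The law $\varpi$ is uniform on each slice. By Stirling's formula, the orbit of $z\in\mathcal G_S$ under permutations preserving $S$ has size $e^{-o(n)}|\Omega_S|$. Hence $\mathbb P(z\mid S)\le e^{o(n)}\omega_S(z)$ on $\mathcal G_S$.

The second bound of Lemma 3.2 now gives (3). The first gives

$$\frac{d\mathsf P_{A+B_z}}{d\mathsf P_A}=L_z\,\frac{\mathcal N(A)}{\mathcal N(A+B_z)}\le e^{o(n)}L_z.$$

Summing over $z\in\mathcal G_S$ and integrating over $\mathcal E\cap\{\bar L\le t\}$ gives (4). □

Condition on $X$, and write $W=G+A+B_z-M$ by Lemma 3.1. The Gaussian process $H(z')=\frac\beta2\langle G,z'z'^\top\rangle$ has covariance $\frac{\beta^2n}2\|Q(z',z'')\|_F^2$. For $E\subseteq\Omega_S$, set

$$\Xi(E):=\sum_{z'\in E}\omega_S(z')\exp\Big\{H(z')-\tfrac12\operatorname{Var}H(z')+\tfrac{\beta^2n}2\|Q(z',z)\|_F^2\Big\}.$$

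**Lemma 3.4** (Domination of the link). *For good $X$,*

$$\nu_S(E\cap\mathcal G_S)\le e^{o(n)}\,\Xi(E)/\bar L.$$

*If $k=2$, then $\nu_S(E)\le\Xi(E)/\bar L$.*

*Proof.* On $\mathcal G_S$ we have $z'^\top S=o(n)$ and $z'^\top z'=n\,\mathbb Ev(s)\,\Pi+o(n)$. So $\nu_S(z')$ is proportional to $L_{z'}(W)$ there, up to factors $e^{o(n)}$. For $k=2$, both quantities are constant on all of $\Omega_S$, and the proportionality is exact. Since $M\succeq0$, we have $\sum_{z'\in E}\omega_S(z')L_{z'}(W)\le\Xi(E)$. □

## 4 Single-site toolbox

For $\gamma>0$, observe $s$ and $y=\gamma\sigma+\sqrt\gamma\,g$. Define

$$F(\gamma):=\tfrac12\,\mathbb E\big(\mathbb E[\sigma_1-\sigma_2\mid s,y]\big)^2.$$

By symmetry, the second-moment matrix of $\mathbb E[\bar\sigma\mid s,y]$ is $F(\gamma)\Pi$. This section proves the following.

**Proposition 4.1.** *If $\Lambda_k\le1$, then $\beta^2F(\gamma)<\gamma$ for every $\gamma>0$.*

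### 4.1 Moments

Let $\mathbb E^*$ be expectation given $\sigma_1=1$ and $\sigma_2=-1$. This event has probability $(1-q)/4$, and conditioning on it reweights $U$ by $\operatorname{sech}^2U$. Put

$$r:=\frac{\mathbb E\operatorname{sech}^4U}{1-q},\qquad r_2:=\frac{\mathbb E\operatorname{sech}^6U}{1-q}.$$

Among $\ell$ further spins, let $a$ be the number of plus signs and $b$ the number of minus signs. In falling-factorial notation,

$$\mathbb E^*ab=(\ell)_2\,r/4,\qquad\mathbb E^*(a)_2(b)_2=(\ell)_4\,r_2/16.$$

Define

$$\pi:=\frac{2(a+1)(b+1)}{(\ell+1)(\ell+2)},\qquad P_\ell:=\mathbb E^*\pi=\frac2{\ell+2}+\frac r2c_\ell,\qquad c_\ell:=\frac{\ell(\ell-1)}{(\ell+1)(\ell+2)}.$$

For $\ell=k-2$ we have $v(s)=2\pi$ under $\mathbb E^*$. Therefore

$$\beta^2\,\mathbb Ev(s)^2=2\beta^2(1-q)P_{k-2}=\Lambda_k.\tag{5}$$

**Lemma 4.2.** *If $\beta^2(1-q)>5/6$, then $r\ge5/8$ and $r_2\ge3r/4$.*

*Proof.* If $h=0$, then $r=r_2=1$. Otherwise put $t=\beta^2q>0$. The hypothesis becomes $1-q>(1+1.2t)^{-1}$. For $f=\operatorname{sech}^2$ and $f=\operatorname{sech}^4$, the ratio $\mathbb Ef''(U)/\mathbb Ef(U)$ equals $4-6r$ and $16-20r_2/r$, respectively.

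If $h^2\le t$, the symmetrized density of $U$ is nonincreasing on $[0,\infty)$. Integration by parts shows that both ratios are nonpositive, which suffices.

Suppose $h^2>t$. At fixed $t$, the expectation $\mathbb E\operatorname{sech}^2U$ decreases in $h$. At $h=\sqrt t$, the symmetrized density is at most $1/(2y)$, where $y^2=\pi et/2\ge4.26t$. (Here and in the rest of this proof, $\pi$ is the usual constant.) Hence

$$1-q\le\frac{\tanh y}y\le\Big(1+\frac{5y^2}{15+y^2}\Big)^{-1},$$

by Lambert's continued fraction. Together with the hypothesis, this forces $t>0.64$.

Let $\mathbb E_f$ be expectation reweighted by $f(U)$. Gaussian integration by parts, and Jensen's inequality applied to $\mathbb E_fe^{g^2/2}$, give

$$\frac{\mathbb Ef''(U)}{\mathbb Ef(U)}=\frac{\mathbb E_fg^2-1}t\le\frac1t\log\frac{(\int f)^2}{2\pi et\,(\mathbb Ef(U))^2}.$$

For $f=\operatorname{sech}^2$, the argument of the logarithm is at most

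$$\frac{t^{-1}+2.4+1.44t}{4.26}\le1+\frac t4+\frac{t^2}{32}\le e^{t/4}.$$

The first inequality holds because $t^{-1}<1.57<1.86-0.375t+0.133t^2$. Thus $4-6r\le1/4$, that is, $r\ge5/8$.

For $f=\operatorname{sech}^4$, the argument is multiplied by $(2/(3r))^2\le(16/15)^2$. Therefore

$$16-20r_2/r\le\tfrac14+2\log(16/15)/0.64<1.\qquad\square$$

**Lemma 4.3.** *Let $\kappa_\ell:=\frac{3\ell+2}{\ell+2}\,\mathbb E^*\pi^2-P_\ell$. If $r\ge5/8$ and $r_2\ge3r/4$, then $\kappa_\ell\ge5/128$ for all $\ell\ge1$.*

*Proof.* Use $(a+1)(b+1)=ab+\ell+1$ and $(ab)^2=(a)_2(b)_2+(\ell-1)ab$ to obtain

$$\mathbb E^*\pi^2=\frac{(\ell)_4r_2/4+(3\ell+1)(\ell)_2r+4(\ell+1)^2}{(\ell+1)^2(\ell+2)^2}.$$

Substituting $r_2\ge3r/4$ and then $r\ge5/8$,

$$\begin{aligned}128(\ell+1)^2(\ell+2)^3\kappa_\ell&\ge8r(\ell)_2(\ell^3+65\ell^2+104\ell+36)-256\ell(\ell-2)(\ell+1)^2\\&\ge5\ell^5+64\ell^4+195\ell^3+428\ell^2+332\ell.\end{aligned}$$

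For $\ell\ge1$, this exceeds $5(\ell+1)^2(\ell+2)^3=5\ell^5+40\ell^4+125\ell^3+190\ell^2+140\ell+40$. □

### 4.2 Reduction to two spins

Put $p:=e^{-\gamma}$. Let $\xi\sim N(2\gamma,2\gamma)$ and $\eta\sim N(0,2\gamma)$ be independent of each other and of $(a,b)$. Define

$$\rho(\eta):=\frac12\Big(\frac a{b+1}e^\eta+\frac b{a+1}e^{-\eta}\Big),\qquad J_\ell:=\frac1{2\gamma}\,\mathbb E^*\frac{\sinh\xi}{\cosh\xi+\rho(\eta)}.$$

**Lemma 4.4.** *With $\ell\sim\operatorname{Bin}(k-2,p)$, we have $F(\gamma)\le2\gamma(1-q)\,\mathbb E_\ell J_\ell$.*

*Proof.* A sign has posterior variance at most one. For any prior, it follows that $\mathrm{mmse}'\ge-\mathrm{mmse}$, and so

$$\mathrm{mmse}(\gamma)\ge e^{-\gamma}\,\mathrm{mmse}(0).\tag{6}$$

For $j=3,\dots,k$ in turn, replace $y_j$ by an observation that erases $\sigma_j$ with probability $p$ and otherwise reveals it. Given $s$ and the other observations, the conditional mean of $\sigma_1-\sigma_2$ given also $\sigma_j$ is affine in $\sigma_j$. The erasure channel attains equality in (6). Hence the replacement can only increase $F$.

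Suppose $\ell$ spins are erased, and condition on $\sigma_1=1$, $\sigma_2=-1$. Put $\xi=y_1-y_2$ and $\eta=y_1+y_2$. The posterior weights of $(+,-)$, $(-,+)$, $(+,+)$ and $(-,-)$ are proportional to

$$e^\xi,\qquad e^{-\xi},\qquad\frac a{b+1}e^\eta,\qquad\frac b{a+1}e^{-\eta}.$$

The posterior mean of $\sigma_1-\sigma_2$ is therefore $2\sinh\xi/(\cosh\xi+\rho)$. Its second moment equals its correlation with $\sigma_1-\sigma_2$, which gives the claim. □

**Lemma 4.5.** *Put $\tau:=(1-e^{-2\gamma})/2$ and $T:=2(e^\gamma-1-\gamma)/(3\gamma)$. Then*

$$e^\gamma J_\ell\le P_\ell+T+\min\big\{\gamma/10,\ -\kappa_\ell\tau+0.07(\gamma-\tau)\big\}.$$

*Proof.* Let $u=1/(1+\rho)$ and $\xi_0\sim N(0,2\gamma)$. A change of measure and symmetrization give

$$2\gamma e^\gamma J_\ell=\mathbb E^*\frac{\sinh^2\xi_0}{u^{-1}+\cosh\xi_0-1}\le\mathbb E^*\Big[u\,\xi_0^2+\frac{(\sinh\xi_0-\xi_0)^2}{\cosh\xi_0-1}\Big],$$

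where the inequality is Cauchy–Schwarz.

The power series $f(\xi)=\cosh\xi-1-\xi^2/2$ has nonnegative coefficients and begins in degree four. Cauchy–Schwarz on its terms gives $f'^2\le\frac43ff''$. So the last fraction is at most $\frac43f(\xi_0)$, and

$$e^\gamma J_\ell\le\mathbb E^*u(\eta)+T.$$

It remains to bound $V(\gamma):=\mathbb E_\eta u(\eta)$ for fixed $a,b$. By the heat equation, $V'=\mathbb Eu''$ and $V''=\mathbb Eu''''$. Put

$$\epsilon:=\frac{\ell+1}{(a+1)(b+1)}\in(0,1],\qquad d:=\epsilon u^2.$$

From $\rho''=\rho$ and $\rho'^2=\rho^2-(1-\epsilon)$, direct differentiation gives

$$u'^2=u^2(1-2u+d),\qquad u''=u(1-3u+2d),$$

$$u''''+2u''=3u\big[(1-2u)(1-5u)+(8-20u)d+8d^2\big].\tag{7}$$

In particular, $\max(0,2u-1)\le d\le u^2$. Hence $u''\le u(1-u)(1-2u)<1/10$, and $V(\gamma)\le u(0)+\gamma/10$.

The right side of (7) is convex in $d$, so it suffices to bound it at the endpoints.

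- At $d=u^2$, it equals $3u(1-u)(1-2u)^3\le0.3\,(3/5)^{3/2}<0.14$.
- At $d=0$, where $u\le1/2$, it is at most the previous value, because $1-5u\le(1-u)(1-2u)^2$.
- At $d=2u-1\ge0$, it equals $3u(2u-1)(u-1)\le0$.

Thus $V''+2V'\le0.14$. Integrating twice gives

$$V(\gamma)\le u(0)+\tau u''(0)+0.07(\gamma-\tau).$$

Finally, $u(0)=\pi$ and $\epsilon\pi=2/(\ell+2)$, so $\mathbb E^*u''(0)=-\kappa_\ell$. □

### 4.3 Proof of Proposition 4.1

**Case 1: $k\ge4$ and $\beta^2(1-q)\le5/6$.** We have $T\le(e^\gamma-1)/3$ and $\gamma\le e^\gamma-1$. So Lemma 4.5 gives $J_\ell\le pP_\ell+\frac{13}{30}(1-p)$.

Now $P_0=1$, $P_1=2/3$, and $P_\ell\le7/12$ for $\ell\ge2$. Also, $\ell$ stochastically dominates $\operatorname{Bin}(2,p)$. With $\delta=1-p$, it follows that

$$\mathbb E_\ell J_\ell\le\frac7{12}+\frac\delta{60}+\frac{\delta^2(1-3\delta)}{12}<\frac35.$$

To check the last inequality, treat $\delta\le1/3$ and $\delta>1/3$ separately. Lemma 4.4 now gives $\beta^2F(\gamma)<\gamma$.

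**Case 2: $k\le3$, or $\beta^2(1-q)>5/6$.** We may assume $r\ge5/8$ and $r_2\ge3r/4$. In the second situation this is Lemma 4.2. In the first, $\ell\le1$, and neither $P_\ell$ nor $\kappa_\ell$ depends on $r$ or $r_2$. We claim that

$$J_\ell<pP_\ell+\tfrac5{16}(1-p).\tag{8}$$

For $\ell=0$, applying (6) with signal-to-noise ratio $2\gamma$ gives $\mathbb E\tanh\xi\le1-p^2$. Hence

$$J_0\le\frac{1-p^2}{2\gamma}\le\Big(\frac{1+p}2\Big)^2\le p+\frac{1-p}4.$$

For $\ell\ge1$, Lemma 4.3 and $\tau\ge\gamma e^{-\gamma}$ give

$$-\kappa_\ell\tau+0.07(\gamma-\tau)\le0.07\gamma-0.109\gamma e^{-\gamma}.$$

On the other hand,

$$\frac5{16}(e^\gamma-1)-T=\sum_{j\ge1}\Big(\frac5{16}-\frac2{3(j+1)}\Big)\frac{\gamma^j}{j!}\ge-0.021\gamma+0.045\gamma^2+0.024\gamma^3.$$

By Lemma 4.5, it suffices to check that $109e^{-\gamma}+45\gamma+24\gamma^2>91$. The tangent at $\gamma=1/2$ gives $109e^{-\gamma}\ge99-66\gamma$, and $8-21\gamma+24\gamma^2$ is always positive. This proves (8).

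To average over $\ell$, write

$$P_\ell-\frac5{16}=\frac5{8(\ell+1)}+\frac1{8(\ell+2)}+\frac12\Big(r-\frac58\Big)c_\ell.$$

The sequence $c_\ell$ is nonnegative and nondecreasing. For $j=1,2$,

$$p\,\mathbb E\frac1{\ell+j}=p\int_0^1t^{j-1}(1-p+pt)^{k-2}dt\le p\int_0^1(1-p+pt)^{k-3+j}dt\le\frac1{k-2+j}.$$

Hence $p\,\mathbb E_\ell(P_\ell-\frac5{16})\le P_{k-2}-\frac5{16}$, and (8) gives $\mathbb E_\ell J_\ell<P_{k-2}$. By Lemma 4.4 and (5), $\beta^2F(\gamma)<\Lambda_k\gamma\le\gamma$. □

## 5 Application I: below the threshold

Assume $\Lambda_k\le1$. Then $\alpha<1$, so the full sequence is pure. For a $k\times k$ matrix $\Gamma\succeq0$, define

$$\psi(\Gamma):=\mathbb E_s\,\mathrm{KL}\big(\operatorname{Law}(\Gamma^{1/2}\bar\sigma+g\mid s)\,\big\|\,N(0,I_k)\big),\qquad\Phi(\Gamma):=\psi(\Gamma)-\frac{\|\Gamma\|_F^2}{4\beta^2}.$$

**Lemma 5.1.** *We have $\Phi(\Gamma)<0$ for every nonzero $\Gamma\succeq0$.*

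*Proof.* We have

$$\psi(\Gamma)=\tfrac12\mathbb E\,\bar\sigma^\top\Gamma\bar\sigma-I(\bar\sigma;\Gamma^{1/2}\bar\sigma+g\mid s).$$

Thus $\Phi(0)=0$ and $\Phi\to-\infty$ at infinity. If the lemma fails, $\Phi$ has a nonzero maximizer $\Gamma$.

Let $e$ be a unit eigenvector for its largest eigenvalue $\gamma>0$. Differentiating along $\Gamma+tee^\top$ gives

$$\gamma=\beta^2\,\mathbb E\big(e\cdot\mathbb E[\bar\sigma\mid s,\Gamma^{1/2}\bar\sigma+g]\big)^2.$$

Since $\Gamma\preceq\gamma I_k$, this observation is a degradation of the one defining $F(\gamma)$. The right side is therefore at most $\beta^2F(\gamma)$, contradicting Proposition 4.1. □

**Lemma 5.2.** *For every $\varepsilon>0$ there is $c>0$ such that, given a good $X$, it is overwhelmingly likely that*

$$\Xi\big(\{z':\|Q(z',z)\|_F\ge\varepsilon\}\big)\le e^{-cn}.$$

*Proof.* Fix $Q_0$ with $\varepsilon\le\|Q_0\|_F\le k$, and let $E=\{z':\|Q(z',z)-Q_0\|_F\le\delta\}$. By the singular value decomposition, we can write $\beta^2Q_0=K_1^\top K_2$ so that $\Gamma_j=K_j^\top K_j$ satisfies $\|\Gamma_j\|_F=\beta^2\|Q_0\|_F$ for $j=1,2$.

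Expanding $\|Q\|_F^2$ about $Q_0$ gives $\Xi(E)\le e^{\beta^2n(\delta^2-\|Q_0\|_F^2)/2}\,Y_1$. Here

$$Y_t:=\sum_{z'\in\Omega_S}\omega_S(z')\exp\Big\{H_t(z')-\tfrac12\operatorname{Var}H_t(z')+\sum_iK_1z_i'\cdot K_2z_i\Big\},$$

$$H_t(z'):=\sqrt t\,H(z')+\sqrt{1-t}\,\sum_ig_i\cdot K_1z_i',$$

where $z_i,z_i'$ are rows and the $g_i$ are independent standard Gaussian vectors. Gaussian integration by parts, with two replicas $z',z''$ of the interpolating measure, gives

$$\frac d{dt}\mathbb E\log Y_t=-\frac n2\,\mathbb E\Big\langle\frac{\beta^2}2\|Q(z',z'')\|_F^2-\operatorname{Tr}\big(\Gamma_1Q(z',z'')\big)\Big\rangle_t\le\frac{n\|\Gamma_1\|_F^2}{4\beta^2}.$$

At $t=0$ the sum factorizes over sites. Let $\lambda_s$ be the density of $K_1\bar\sigma+g$ given $s$, relative to $N(0,I_k)$. Since $X$ is good,

$$\frac1n\mathbb E\log Y_0=\mathbb E\log\lambda_s(K_2\bar\sigma+g)+o(1)\le\psi(\Gamma_2)+o(1).$$

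The inequality is nonnegativity of relative entropy.

The function $\log Y_1$ is $O(\sqrt n)$-Lipschitz in the standard Gaussian coordinates of $G$. So it is overwhelmingly likely that

$$\frac1n\log\Xi(E)\le\Phi(\Gamma_2)+\frac{\beta^2\delta^2}2+\delta.$$

By Lemma 5.1 and compactness, $\Phi(\Gamma_2)$ is negative uniformly in $Q_0$. Choose $\delta$ small, and cover the range of $Q$ by finitely many such balls. □

*Proof of Theorem 1.1, part 1.* Take $c$ from Lemma 5.2. By (4), with $\mathcal E$ the set of all matrices, $\bar L\ge e^{-cn/2}$ with probability tending to one. Lemma 3.4 then shows that

$$\mathbb P\big(z'\in\mathcal G_S,\ \|Q(z',z)\|_F\ge\varepsilon\big)\to0.$$

The pairs $(S,z')$ and $(S,z)$ have the same law, so $\mathbb P(z'\notin\mathcal G_S)\to0$. Since $Q$ is bounded, $\mathcal O_n\to0$. □

## 6 Application II: above the threshold

Assume $\Lambda_k>1$, and work along a pure sequence. Write $v=v(s)$ and $w=v/(1+\gamma v)$.

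By (5), $\beta^2\mathbb Evw$ decreases from $\Lambda_k$ to $0$ as $\gamma$ increases from $0$. Choose $\gamma>0$ slightly below the point where it equals one. Then

$$\beta^2\,\mathbb Ew^2<1<\beta^2\,\mathbb Evw.\tag{9}$$

Let $v_i,w_i$ be the values at $s=S_i$. On $\mathbb R^I$, define

$$\Delta:=\operatorname{diag}(w_i^{-1}+\beta^2\mathbb Ew),\qquad\mathcal T(W):=\Delta-\beta(W-A)_{I,I},\qquad\mathcal T_0:=\Delta-\beta G_{I,I}.$$

Since $w_i^{-1}=v_i^{-1}+\gamma$, the vector $\hat u$ of Theorem 1.1 is a bottom eigenvector of $\mathcal T(W)$.

**Lemma 6.1.** *There is $c>0$ such that, for every $S$ arising from a good $X$, it is overwhelmingly likely that*

$$\mathcal T_0\succeq cI,\qquad\frac{\beta^2}n\sum_{i\in I}v_i(\mathcal T_0^{-1})_{ii}\ge1+c.$$

*Proof.* On the unit sphere, Sudakov–Fernique compares $u^\top Gu$ with $2g\cdot u/\sqrt n$. Completing squares gives, for small $t>0$,

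$$-\mathbb E\lambda_{\min}(\mathcal T_0)\le\frac{\beta^2}n\sum_{i\in I}\frac{w_i}{1-tw_i}-\beta^2\mathbb Ew-t=-t\Big(1-\beta^2\,\mathbb E\frac{w^2}{1-tw}\Big)+o(1).$$

By (9), the right side is negative for small $t$. Gaussian concentration proves the first assertion.

Put $\bar m=n^{-1}\operatorname{Tr}\mathcal T_0^{-1}$. Apply the Schur complement formula, Hanson–Wright and interlacing. With probability tending to one, uniformly in $i$,

$$(\mathcal T_0^{-1})_{ii}=\frac1{w_i^{-1}+\beta^2(\mathbb Ew-\bar m)}+o(1)\ge w_i-\beta^2w_i^2(\mathbb Ew-\bar m)-o(1).$$

The denominator is bounded below because $\mathcal T_0\succeq cI$, and the inequality is convexity of $1/x$.

Summing over $i$ gives $(1-\beta^2\mathbb Ew^2)(\mathbb Ew-\bar m)\le o(1)$. Hence $(\mathcal T_0^{-1})_{ii}\ge w_i-o(1)$, and (9) gives the second assertion with probability tending to one.

Finally, replace $\mathcal T_0^{-1}$ by $f(\mathcal T_0)$, where $f(x)=1/\max(x,c)$. The weighted trace becomes a Lipschitz function of $G$. Gaussian concentration then makes the second assertion overwhelmingly likely. □

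**Lemma 6.2.** *Let $\mathcal E=\{W:\lambda_{\min}(\mathcal T(W))<0\}$. Then $\mathsf P_A(\mathcal E)\le e^{-cn}$ for every $S$ arising from a good $X$, while $\mathbb P(W\in\mathcal E)\to1$.*

*Proof.* Let $W'\sim\mathsf P_A$. By Lemma 3.1, $\mathcal T(W')=\mathcal T_0+\beta M_{I,I}\succeq\mathcal T_0$. This proves the first claim.

Since $\operatorname{Tr}M=k\beta$, the inverses of these two matrices differ by $O(1)$ in trace norm when $\mathcal T_0\succeq cI$. So Lemma 6.1 also holds for $\mathcal T(W')$, with a smaller $c$.

Draw $z\sim\omega_S$ independently, and fix a unit vector $e\perp\mathbf 1$ in $\mathbb R^k$. The vector $ze$ has independent, bounded, centered entries with variances $v_i$. By Hanson–Wright, it is overwhelmingly likely that

$$\frac{\beta^2}n(ze)^\top\mathcal T(W')^{-1}(ze)>1.$$

On this event, the matrix $\mathcal T(W'+B_z)\preceq\mathcal T(W')-\frac{\beta^2}n(ze)(ze)^\top$ has a negative eigenvalue. Applying (3) to the complement of $\mathcal E$ proves the second claim. □

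*Proof of Theorem 1.1, parts 2 and 3.* Given a good $X$, Lemma 3.1 gives

$$\mathcal T(W)\succeq\mathcal T_0-\frac{\beta^2}n(zz^\top)_{I,I}.$$

By Lemmas 6.1 and 6.2, with probability tending to one,

$$0>\hat u^\top\mathcal T(W)\hat u\ge c-\frac{\beta^2}n|z^\top\hat u|^2.\tag{10}$$

If $\alpha<1$, the full sequence is pure, and part 3 follows.

For part 2, suppose that $\mathcal O_n\to0$ along a subsequence. By (2) and Jensen's inequality,

$$(k-1)^2\,\mathbb E\|C\|_F^2\le n^2\mathcal O_n.$$

So the subsequence is pure. Purity is all that (10) required, so (10) holds along it. This contradicts (1). □

## 7 Application III: the gap of a replica-pair link

Take $k=2$. In both parts of Theorem 1.2 we have $\alpha<1$, so the full sequence is pure.

*Proof of Theorem 1.2, part 1.* Apply (4) to the set $\mathcal E$ of Lemma 6.2. It shows that $\bar L\ge e^{cn/2}$ with probability tending to one.

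Let $E=\{\zeta':|\zeta'\cdot\zeta|\le2\}$. On $E$ we have $\|Q\|_F\le4/n$, so $\mathbb E[\Xi(E)\mid X]\le e^{8\beta^2/n}$. Markov's inequality and Lemma 3.4 give $\nu_D(E)\le ne^{-cn/2}$ with probability tending to one.

Consider $f(\zeta')=\operatorname{sign}(\zeta'\cdot\zeta)$. It has mean zero by symmetry, and variance at least $1-\nu_D(E)$. It changes only along edges with both endpoints in $E$, so its Dirichlet form is at most $4n\,\nu_D(E)$. The ratio of the Dirichlet form to the variance is exponentially small. □

*Proof of Theorem 1.2, part 2.* The interaction matrix of $\nu_D$ is $2\beta W_{D,D}$. Since $S$ vanishes on $D$, Lemma 3.1 gives, conditionally on $X$,

$$2\beta W_{D,D}=2\beta G_{D,D}+\frac{4\beta^2}n\zeta\zeta^\top-2\beta M_{D,D}.$$

By Lemma 2.3, $4\beta^2|D|/n\to\Lambda_2$ in probability. The first term on the right therefore has spectral width $4\sqrt{\Lambda_2}+o(1)$. Each of the other two is semidefinite, with norm at most $4\beta^2|D|/n$. Proposition 2.2 gives, with probability tending to one,

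$$\mathrm{gap}_{\mathrm{ct}}(\nu_D)\ge1-4\sqrt{\Lambda_2}-2\Lambda_2-o(1).$$

For $\Lambda_2\le1/25$, the right side is at least $0.12-o(1)$. □

## References

[1] GPT-5.6 Sol. Fast mixing of Glauber dynamics in the SK model up to the AT scale. Note, August 2026.

[2] A. S. Bandeira, A. El Alaoui, and A. Rödder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813, 2026.

[3] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

[4] J. K. Percus. Correlation inequalities for Ising spin lattices. *Communications in Mathematical Physics*, 40, 1975.

[5] S. Kumar, P. Sarkar, K. Tian, and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

[6] V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

[7] A. El Alaoui, A. Montanari, and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. In *FOCS*, 2022.

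[8] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 6, 2017.

[9] P. M. Aronow and P. Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model. arXiv:2609.09103, 2026.

[10] J. Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350, 2026.

[11] H.-B. Chen, F.-H. Ho, and V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

[12] A. Sly. Reconstruction for the Potts model. *Annals of Probability*, 39, 2011.

[13] P. Lopatto. Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model. arXiv:2604.11921, 2026.

[14] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30, 2020.

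[15] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2, 2020.

[16] A. El Alaoui and F. Krzakala. Estimation in the spiked Wigner model: a short proof of the replica formula. In *ISIT*, 2018.

[17] P. Mergny, J. Ko, and F. Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. In *ICML*, 2024.

[18] S. Kusuoka and S. Nakajima. A quantitative replica-symmetric bound for Sherrington–Kirkpatrick model in the entire de Almeida–Thouless region. arXiv:2608.23413, 2026.

[19] M. Aizenman, J. L. Lebowitz, and D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Communications in Mathematical Physics*, 112, 1987.

[20] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

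[21] D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57, 2011.
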